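# Statistical and Computational Limits of Transfer Learning with Weighted Ridge Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-Ridge (Zhang and Li, 2023) estimates a target regression by an optimally weighted sum of ridge estimates from $K$ studies with correlated random coefficients. The choice of the $K$ penalties was left open. This paper determines how much the estimator can be improved, both by arbitrary methods and by tuning. When all aspect ratios $p/n_k$ are at most $\gamma<1$, the worst-case ratio of its limiting risk to the Bayes risk is an explicit constant $\Lambda_\gamma$, which is the same for optimal penalties as for zero penalties. Zero penalties are also within a factor $\Theta_\gamma$ of optimal ones. For every limiting covariance spectrum with infinite support, approximating the optimally tuned risk within any smaller factor is NP-hard, and for $\gamma\ge1$ every constant factor is NP-hard. Finally, the optimal penalties have a closed form when the spectrum is a point mass. For every other spectrum the problem is NP-hard, even when the sources share one sample size and heritability and are only weakly correlated.

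## 1 Introduction

Polygenic risk scores are often built from several cohorts or from several genetically related traits. Individual records are hard to share, so it is attractive to fit each study separately and combine the fitted coefficients. Two questions then arise: how much accuracy is lost relative to a joint analysis, and how each study should be regularized.

We consider the linear models
$$Y_k=X_k\beta_k+\epsilon_k,\qquad k=1,\dots,K,$$
where $X_k$ is $n_k\times p$, study $K$ is the target, and the others are sources.

**Assumption 1 (Correlated random coefficients).** The vectors $(\beta_{1j},\dots,\beta_{Kj})$, $j\le p$, are independent with mean zero and covariance $\Omega/p$, where $\Omega_{kl}=\rho_{kl}\alpha_k\alpha_l\sigma_k\sigma_l$, $\rho$ is a correlation matrix, and $\alpha_k,\sigma_k>0$. The errors are independent with mean zero and variance $\sigma_k^2$. Coefficients, errors and designs are independent.

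Here $\rho$ contains the genetic correlations, and study $k$ has heritability $\alpha_k^2/(1+\alpha_k^2)$. With $\hat\Sigma_k=X_k^TX_k/n_k$, the Trans-Ridge estimator is
$$\hat\beta=\sum_{k=1}^K W_k(\hat\Sigma_k+\lambda_kI_p)^{-1}X_k^TY_k/n_k .$$

Dobriban and Wager (2018) analyzed a single study, for which the optimal penalty is $p/(n\alpha^2)$. Dobriban and Sheng (2020) treated weighted sums of ridge estimates of a common coefficient vector. They showed that tuning decouples across studies for uncorrelated predictors, and noted that this fails in general. Zhang and Li (2023) allowed correlated coefficients and derived the limiting optimal weights for given penalties. They could not identify optimal penalties and recommended cross-validation.

Later work has studied optimal regularization in related models. Hedges (2025) showed, for a two-stage estimator, that the best penalty for a source is generically not the best for transfer. Lecoiu et al. (2026) found optimal local shrinkage rules for a common coefficient vector under spiked covariance. Kovačević et al. (2026) identified a joint ridge estimator that is Bayes optimal under Gaussian priors. To our knowledge, neither the worst-case loss of Trans-Ridge nor the complexity of tuning it has been determined.

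We address both, for estimation and for prediction. Theorem 1 gives the exact worst-case ratio to the Bayes risk. Theorem 2 gives the exact threshold of approximability for tuning when the spectrum has infinite support; the threshold is attained by not penalizing at all. Theorem 3 shows that, unless P = NP, the isotropic spectrum is the only tractable one.

## 2 Risk of the weighted ridge estimator

### 2.1 Random matrix preliminaries

**Assumption 2 (Designs).** $X_k=Z_k\Sigma^{1/2}$, where all entries of $Z_1,\dots,Z_K$ are i.i.d. from a fixed law with mean zero, variance one and a finite moment of order greater than eight. Also $p/n_k\to\gamma_k\in(0,\infty)$ and $\operatorname{Tr}\Sigma=p$. The eigenvalues of $\Sigma$ lie in $[t_-,t_+]\subset(0,\infty)$, and their distribution converges to $H$.

Let $q_\kappa(t)=t/(t+\kappa)$. The effective penalty $\kappa_k$ is the positive solution of
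$$\lambda_k=\kappa_k\Big(1-\gamma_k\int q_{\kappa_k}\,dH\Big).\tag{1}$$
When $\gamma_k\le1$ it ranges over all of $(0,\infty)$. For deterministic $C_p$ of bounded operator norm,
$$p^{-1}\operatorname{Tr}C_p\{(\hat\Sigma_k+\lambda_kI_p)^{-1}\hat\Sigma_k-q_{\kappa_k}(\Sigma)\}\to0\quad\text{almost surely}\tag{2}$$
(Rubio and Mestre, 2011; see also Dobriban and Sheng, 2020, Section 3).

### 2.2 Limiting estimation and prediction risks

The loss is $(\hat\beta-\beta_K)^T\Gamma(\hat\beta-\beta_K)$. For estimation, take $\Gamma=I_p$ and $\mu=H$. For prediction error in excess of $\sigma_K^2$, take $\Gamma=\Sigma$ and $d\mu=t\,dH$. In both cases $\mu$ is a probability measure, and we write
$$\langle f,g\rangle=\int fg\,d\mu,\qquad \|f\|^2=\langle f,f\rangle,\qquad [f]^2=\int \frac{f^2}{t}\,d\mu,\qquad \bar t=\frac1{[1]^2}.$$
We call $u_k=W_kq_{\kappa_k}$ the *filter* of study $k$, and put $d_k=u_k-\mathbb 1\{k=K\}$.

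**Lemma 1 (Limiting risk).** The expected loss converges to
$$R(W,\lambda)=\sum_{k,l}\Omega_{kl}\langle d_k,d_l\rangle+\sum_k\tau_k(\kappa_k)[u_k]^2,\qquad 
\tau_k(\kappa)=\gamma_k\frac{\sigma_k^2+\Omega_{kk}\int t(1-q_\kappa)^2dH}{1-\gamma_k\int q_\kappa^2\,dH}.\tag{3}$$

This is the risk studied by Zhang and Li, expressed through $H$ as in Dobriban and Sheng (2020, Theorem 3.1). We include a derivation because case 3 of Lemmas 1 and 2 in Zhang and Li has the Stieltjes transform in places where its companion is needed. We also record a standard fact about a single study.

**Lemma 2 (Locally optimal penalty).** The function $\tau_k$ is minimized at the value $\kappa_k^*$ corresponding to $\lambda_k=\gamma_k/\alpha_k^2$, and $\tau_k(\kappa^*_k)=\Omega_{kk}\kappa_k^*$.

The spectrum $H$ and the loss are fixed throughout. An *instance* consists of $K$, $\Omega$ and the numbers $\sigma_k^2,\gamma_k$. Let $\mathcal I_\gamma$ be the set of instances with $\max_k\gamma_k\le\gamma$. Define
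$$R(\lambda)=\min_WR(W,\lambda),\qquad R^*=\inf_{\lambda\in(0,\infty)^K}R(\lambda).$$
If all $\gamma_k<1$, then (3) extends continuously to zero penalties:
$$R(0)=\min_W\Big\{(W-e_K)^T\Omega(W-e_K)+\sum_k\frac{\gamma_k\sigma_k^2W_k^2}{(1-\gamma_k)\bar t}\Big\}.\tag{4}$$

## 3 Comparison with the Bayes risk

Take Gaussian coefficients and errors. Let $R_B$ be the lower limit, as $p\to\infty$, of the smallest risk of any estimator that sees all individual records and knows $\Sigma$ and the instance. For $0\le\gamma<1$, define
$$\Lambda_\gamma=\sup_{s>0}\ \frac{s}{s+(1-\gamma)\bar t}\Big/\int\frac{s}{t+s}\,d\mu(t).$$

**Theorem 1 (Exact worst-case ratio).** For $0<\gamma<1$,
$$\sup_{\mathcal I_\gamma}\frac{R^*}{R_B}=\sup_{\mathcal I_\gamma}\frac{R(0)}{R_B}=\Lambda_\gamma .$$
For $\gamma\ge1$ the first supremum is infinite. Moreover,
$$\frac1{1-\gamma}\le\Lambda_\gamma\le\frac{\Lambda_0}{1-\gamma},\qquad 1\le\Lambda_0\le\frac{(\sqrt{t_-}+\sqrt{t_+})^2}{4\sqrt{t_-t_+}},$$
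and $\Lambda_0=1$ only if $H$ is a point mass.

No method improves on Trans-Ridge by more than the factor $\Lambda_\gamma$, whatever the number of studies, their heritabilities and their correlations. In the extremal example, the studies share a strong component that is easy to learn. Each separate ridge fit treats the shrunken part of that component as noise, which drives the useful penalties to zero. A joint analysis subtracts the component first and then shrinks.

## 4 Choice of the tuning parameters

### 4.1 A reduction from hypergraph coloring

In complexity statements, instances have rational entries and $K$ is part of the input. A task is called NP-hard if a polynomial-time algorithm for it implies P = NP. Approximating $R^*$ within a factor $C\ge1$ means returning a number in $[R^*,CR^*]$.

Given $\lambda$, the value $R(\lambda)$ comes from a linear system. Hardness of approximating $R^*$ therefore implies hardness of finding near-optimal penalties, provided the integrals in (1) and (3) can be evaluated efficiently. This holds, for example, for the spectra of Section 6.

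**Definition 1 (Template).** A template is a rational instance in which some sources are *marked*. For a marked source $P$, the function $\tau_P$ is replaced by a rational constant $D_P>0$, and $\kappa_P$ ranges over $[0,\infty)$. Let $F$ be the resulting expression (3) with $u_K=0$. Write $F_{\rm free}$ for its infimum, and $F_{\rm const}$ for its infimum when all marked filters are constant functions.

**Lemma 3 (Forcing constant filters).** Fix $\gamma,\delta>0$ and a template whose unmarked sources have $\gamma_k\le\gamma$. From any 3-uniform hypergraph, one can construct in polynomial time an instance in $\mathcal I_\gamma$ such that

1. $R^*\le F_{\rm free}+\delta$ if the hypergraph is 2-colorable;
2. $R^*\ge F_{\rm const}-\delta$ otherwise.

Deciding 2-colorability is NP-complete (Lovász, 1973). The construction uses components of large variance that the target does not share. They must cancel in $\hat\beta$, which imposes linear equations on the filters. Since a filter cannot change sign, suitable equations force two nonzero filters to have the same shape, and the shapes then act as colors. Linear equations with sign restrictions also underlie the hardness of interval linear algebra (Poljak and Rohn, 1993).

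### 4.2 The threshold of approximability

For $0\le\gamma<1$, define
$$c_\gamma(\kappa)^2=\frac{(1-\gamma)\,\bar t\,[q_\kappa]^2}{1-\gamma\int q_\kappa^2\,dH},\qquad 
\Theta_\gamma^{-1/2}=\inf\Big\{\Big\|1-\sum_jw_jq_{\kappa_j}\Big\|+\sum_j|w_j|\,c_\gamma(\kappa_j)\Big\}.\tag{5}$$
The infimum is over finite sums with $w_j\in\mathbb R$ and $\kappa_j>0$. It has the form of Peetre's $K$-functional from interpolation theory (Bergh and Löfström, 1976).

**Theorem 2 (Optimal approximation factor).** For $\gamma<1$ we have $\Lambda_0\le\Theta_\gamma\le\Lambda_\gamma$. For rational $\gamma>0$, the following hold on $\mathcal I_\gamma$.

1. If $\gamma<1$, then $R(0)\le\Theta_\gamma R^*$.
2. Suppose $H$ has infinite support. If $\gamma<1$, it is NP-hard to approximate $R^*$ within any factor $C<\Theta_\gamma$. If $\gamma\ge1$, it is NP-hard within every constant factor.
3. For any $H$ other than a point mass, it is NP-hard to approximate $R^*$ within any factor $C<\Lambda_0$.

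Parts 1 and 2 match. Good penalties can reduce the risk substantially, yet unless P = NP no efficient algorithm has a better worst-case guarantee than $\lambda=0$. For spectra with finite support, parts 1 and 3 match as $\gamma\to0$.

## 5 Analysis of tuning under weak correlations

The instances behind Theorem 2 contain very large sources and strongly dependent traits. The next result shows that neither feature is needed for hardness.

**Theorem 3 (Isotropy is the only tractable case).**

1. If $H$ is a point mass, then $\lambda_k=\gamma_k/\alpha_k^2$ is optimal in every instance.
2. Suppose $H$ is not a point mass, and fix rational $\gamma,\alpha^2>0$ and $\eta_0\in(0,1)$. There are constants $\delta,\gamma_T>0$ such that computing $R^*$ to additive error $\delta$ is NP-hard on instances with
$$\Omega=\rho,\qquad \|\rho-I_K\|_{\rm op}\le\eta_0,\qquad \alpha_k^2=\alpha^2\ \ (k\le K),\qquad\gamma_k=\gamma\ \ (k<K),\qquad \gamma_K=\gamma_T .$$

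Part 1 extends the decoupling result of Dobriban and Sheng (2020) to arbitrary correlations. Part 2 allows any source aspect ratio, including $p>n_k$; the target study is taken to be small.

The proof places a source in a position where it has two equally good filters. Weak correlations between such sources then produce an Ising model, whose ground state solves Max-Cut. This follows the general idea of perturbation gadgets (Kempe et al., 2006). A cubic graph on $N$ vertices needs only $K=N+O(1)$ studies. An algorithm running in time $2^{o(K)}$ would therefore solve an NP-hard approximation problem for Max-Cut in time $2^{o(N)}$.

## 6 Application to Toeplitz covariance

Autoregressive covariance is a common model of linkage disequilibrium. Its limiting spectrum has infinite support, so all of the lower bounds above apply.

**Corollary 1 (Explicit ratios).** Let $\Sigma_{ij}=r^{|i-j|}$ with $0<r<1$, and use prediction loss. With $A=(1+r^2)/(1-r^2)$ and $c=1-\gamma>0$,
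$$\Lambda_\gamma=\Big(\frac{A^2-1}{2Ac-c^2-1}\Big)^{1/2}\quad\text{if }Ac\ge1,\qquad \Lambda_\gamma=\frac1c\quad\text{otherwise}.$$
In particular, $\Theta_0=\Lambda_0=(1-r^2)^{-1/2}$.

| $\Lambda_\gamma$ | $\gamma\to0$ | $\gamma=0.1$ | $\gamma=0.5$ |
|---|---|---|---|
| $r=0.5$ | 1.15 | 1.22 | 2.00 |
| $r=0.9$ | 2.29 | 2.42 | 3.29 |

For example, let $r=0.9$ and $n_k\ge10p$. No estimator beats unpenalized Trans-Ridge by more than a factor 2.42. Guaranteeing a risk within a factor 2.29 of the best tuning is NP-hard.

## 7 Discussion

The absence of an optimal-penalty formula in Zhang and Li (2023) is unavoidable. Unless P = NP, no efficiently computable description of the optimum covers all instances for any non-isotropic spectrum. The obstacle is the restriction to one ridge fit per study. The Gaussian Bayes estimator solves a linear system, and weighting several fixed fits from each study is a convex problem.

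These are worst-case results about limiting risks, with $p\to\infty$ taken first. The example in Theorem 1 has heritabilities near one, and the gap $\delta$ in Theorem 3 is not explicit. For non-isotropic $H$ with finite support and $0<\gamma<1$, we locate the threshold only between $\Lambda_0$ and $\Theta_\gamma$.

## Supplementary material

We often specify $\Omega$ through independent components. A component of variance $\nu$ is a vector with i.i.d. coordinates of variance $\nu/p$. If it enters $\beta_k$ with coefficient $\xi_k$, it adds $\nu\xi\xi^T$ to $\Omega$, and adds $\nu\|\sum_k\xi_kd_k\|^2$ to the first sum in (3).

### S1 Proofs of Lemmas 1 and 2

*Lemma 1.* Put $Q_k=(\hat\Sigma_k+\lambda_kI)^{-1}\hat\Sigma_k$ and $G_k=W_kQ_k-\mathbb 1\{k=K\}I$. Given the designs, the expected loss is
$$\sum_{k,l}\Omega_{kl}\,p^{-1}\operatorname{Tr}(G_k\Gamma G_l)+\sum_kW_k^2\sigma_k^2\,n_k^{-1}\operatorname{Tr}\{\Gamma\hat\Sigma_k(\hat\Sigma_k+\lambda_kI)^{-2}\}.$$
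All terms are bounded. By (2) and independence, $Q_k$ may be replaced by $q_{\kappa_k}(\Sigma)$ in the first sum, except in the terms $\operatorname{Tr}(\Gamma Q_k^2)$.

Drop the index $k$. The concave functions $b_p(\lambda)=p^{-1}\operatorname{Tr}\Gamma(I-Q)$ converge to the differentiable function $b(\lambda)=\int(1-q_\kappa)d\mu$, so their derivatives converge too. Direct calculation gives
$$b=\|1-q_\kappa\|^2+\kappa[q_\kappa]^2,\qquad b'=\kappa'[q_\kappa]^2,\qquad \kappa'=\Big(1-\gamma\int q_\kappa^2dH\Big)^{-1}.$$
The noise term tends to $W^2\sigma^2\gamma b'$. Also,
$$p^{-1}\operatorname{Tr}\Gamma(I-Q)^2=b_p-\lambda b_p'\to\|1-q_\kappa\|^2+(\kappa-\lambda\kappa')[q_\kappa]^2 .$$
By (1), $\kappa-\lambda\kappa'=\gamma\kappa'\int t(1-q_\kappa)^2dH$. Adding the terms gives (3). ∎

*Lemma 2.* Rescale so that $\Omega_{kk}=1$, and drop the index. Then (1) gives $\kappa^*=\gamma\sigma^2+\gamma\int t\kappa^*/(t+\kappa^*)\,dH$. For every $\kappa$,
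$$\frac{t\kappa^*}{t+\kappa^*}=\min_y\{t(1-y)^2+\kappa^*y^2\}\le t(1-q_\kappa)^2+\kappa^*q_\kappa^2 .$$
Integrating and rearranging gives $\kappa^*\le\tau(\kappa)$, with equality at $\kappa^*$. ∎

The same pointwise minimization shows that, for $s>0$,
$$\min_{u\in L^2(\mu)}\{\|1-u\|^2+s[u]^2\}=\int\frac{s}{t+s}\,d\mu,\quad\text{attained only at }u=q_s.\tag{6}$$

### S2 Proof of Theorem 1

**Upper bound.** Put $D=\operatorname{diag}(\gamma_k\sigma_k^2)$, $J=\Omega^{1/2}D^{-1}\Omega^{1/2}$ and $\omega=\Omega^{1/2}e_K$. Write the stacked coefficients as $p^{-1/2}(\Omega^{1/2}\otimes I)z$ with $z$ standard normal. The posterior covariance of $z$ is the inverse of
$$I+(\Omega^{1/2}\otimes I)\operatorname{diag}\{X_k^TX_k/(p\sigma_k^2)\}(\Omega^{1/2}\otimes I).$$
Matrix inversion is operator convex, so Jensen's inequality gives
$$R_B\ge\int\omega^T(I+tJ)^{-1}\omega\,d\mu(t).$$
By (4),
$$R(0)\le\min_W\Big\{|\Omega^{1/2}W-\omega|^2+\frac{W^TDW}{(1-\gamma)\bar t}\Big\}=\omega^T\{I+(1-\gamma)\bar tJ\}^{-1}\omega .$$
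Compare these expressions in an eigenbasis of $J$. An eigenvalue $1/s$ gives the ratio in the definition of $\Lambda_\gamma$, and a zero eigenvalue gives the ratio one. Hence $R^*\le R(0)\le\Lambda_\gamma R_B$.

**Matching example.** Fix $s>0$, let $K=M+1$, and take all aspect ratios equal to $\gamma$. Let $f,g$ be components of variances $1,\nu$. Study 1 has coefficient $g$ and noise variance $1/M$. The other $M$ studies, including the target, have coefficient $f+g$ and noise variance $Ms/\gamma$. Then
$$R(W,\lambda)\ge\Big\|1-\sum_{k\ge2}u_k\Big\|^2+\sum_{k\ge2}\tau_k(\kappa_k)[u_k]^2 .$$

Fix $M$, let $\nu\to\infty$, and consider tunings with bounded risk. The filters are bounded. Along a subsequence, each $\kappa_k$ with $k\ge2$ either tends to zero or stays bounded away from zero. In the first case $u_k$ tends to a constant $w_k$ and $\liminf\tau_k\ge Ms/(1-\gamma)$. In the second case $\tau_k\to\infty$, so $u_k\to w_k=0$. Therefore
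$$\liminf_{\nu\to\infty}R^*\ge\min_w\Big\{\Big(1-\sum w_k\Big)^2+\frac{Ms}{(1-\gamma)\bar t}\sum w_k^2\Big\}=\frac{s}{s+(1-\gamma)\bar t}.$$

To bound $R_B$, let $\hat g$ be a ridge estimate from study 1. By Lemma 1, a small enough penalty gives $\lim E|\hat g-g|^2=O(1/M)$, with a constant independent of $\nu$. Pool the other studies into $(X,Y)$. Add to $\hat g$ the ridge regression of $Y-X\hat g$ on $X$ with effective penalty $s$.

The resulting error is the error of pooled ridge regression for $f$ alone, plus $(I-Q)(\hat g-g)$, where $\|I-Q\|_{\rm op}\le1$. The pooled aspect ratio is $\gamma/M$, so the corresponding $\tau$ tends to $s$. By Lemma 1 and (6), $R_B\le\int s/(t+s)\,d\mu+o(1)$ as $M\to\infty$, uniformly in $\nu$. Taking the supremum over $s$ proves sharpness.

**Bounds on $\Lambda_\gamma$.** Letting $s\to0$ gives $\Lambda_\gamma\ge1/(1-\gamma)$. Since the classes $\mathcal I_\gamma$ increase with $\gamma$, this also settles $\gamma\ge1$. The bound $\Lambda_\gamma\le\Lambda_0/(1-\gamma)$ is immediate.

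For $\Lambda_0$, put $y=s/t\in[y_0,y_1]=[s/t_+,s/t_-]$, with mean $\bar y=s/\bar t$. Strict concavity of $y/(1+y)$ gives $\Lambda_0\ge1$, with equality only for a point mass. As in Kantorovich's inequality, bound this function below by its chord. The ratio is then at most
$$\frac{\bar y(1+y_0)(1+y_1)}{(1+\bar y)(\bar y+y_0y_1)}\le\frac{(1+y_0)(1+y_1)}{(1+\sqrt{y_0y_1})^2}.$$
For fixed $y_1/y_0$, the right side is largest at $y_0y_1=1$, where it equals the stated bound. ∎

### S3 Proof of Lemma 3

Let the hypergraph have $m$ triples. Let $1/\varepsilon$ be a large integer, independent of the hypergraph, with $\varepsilon\le\gamma$. Put
$$B=m/\varepsilon,\qquad Q=B/\varepsilon^2,\qquad L=QB.$$
Constants in $O(\cdot)$ depend only on $H$, $\delta$ and the template.

**Construction.** Add an anchor source with filter $u_0$. For each triple $T$ and vertex $v\in T$, add a source with filter $x_{T,v}$. For each such $(T,v)$ and each marked $P$, add a source with filter $y^P_{T,v}$. Call the following pairs *linked*:
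$$(u_0,x_{T,v}),\qquad(x_{T,v},y^P_{T',v}),\qquad(y^P_{T',v},u_P).$$
For each linked pair $(u,u')$ and all integers $|i|,|i'|\le L$, add a test source with filter $z$. Let $Z$ be the number of tests. Consider the linear forms
$$\sum_{v\in T}x_{T,v}-u_0,\qquad\sum_{v\in T}y^P_{T,v}-u_P,\qquad z-iu-i'u'.\tag{7}$$
Let $\Omega^0$ be the covariance of the template, padded with zeros. Set
$$\Omega=\Omega^0+\varepsilon^{-2}(e_0+e_K)(e_0+e_K)^T+\varepsilon^{-4}\sum_\xi\xi\xi^T,$$
where $\xi$ runs over the coefficient vectors of (7). The first sum in (3) is thus that of the template, plus $\varepsilon^{-2}\|u_0+u_K-1\|^2$, plus $\varepsilon^{-4}$ times the squared norms of the forms (7).

Take $D_k=\varepsilon$ for the anchor, $D_k=\varepsilon/m$ for the $x$ and $y$ sources, and $D_k=\varepsilon/(ZL^2)$ for the tests. For these sources and the marked ones, set $\gamma_k=\varepsilon\min(1,D_k/\Omega_{kk})$ and $\sigma_k^2=D_k/\gamma_k$. Then
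$$D_k\le\tau_k(\kappa)\le D_k\frac{1+\varepsilon}{1-\varepsilon}\qquad\text{for all }\kappa\ge0 .$$
By continuity, allowing $\kappa=0$ for these sources does not change $R^*$. Give the target $\gamma_K=\varepsilon$ and $\sigma_K^2=\varepsilon^{-3}$. Unmarked template sources keep their parameters and their $\tau_k$. The instance has polynomial size.

**Colorable case.** Before choosing $\varepsilon$, fix template filters with $F\le F_{\rm free}+\delta/2$. Put $u_K=0$ and $u_0=1$. In each triple, choose a red vertex $v$ and a blue vertex $v'$, and set $x_{T,v}=u_0$ and $y^P_{T,v'}=u_P$. Set all other $x$ and $y$ filters to zero.

In every linked pair, the filters are equal or one is zero. Hence $z=iu+i'u'$ is a valid filter, and with this choice all forms (7) vanish. The added noise is $O(\varepsilon)$, so $R^*\le F_{\rm free}+\delta/2+O(\varepsilon)$.

**Non-colorable case.** It suffices to consider tunings with risk at most $F_{\rm const}\le\Omega^0_{KK}$. Every term of the risk is nonnegative, so:

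- the template filters have norm $O(1)$;
- $\|u_K\|$ and $\|u_0-1\|$ are $O(\varepsilon)$;
- the $x$ and $y$ filters have norm $O(\sqrt{m/\varepsilon})$;
- the forms (7) have norm $O(\varepsilon^2)$.

For small $\varepsilon$, every filter in a linked pair therefore has norm at most $B$.

Write $\bar u=\int u\,d\mu$ and $\chi=t_+/t_-$. On $[t_-,t_+]$ we have $\max q_\kappa\le\chi\min q_\kappa$, so every filter satisfies $\|u\|\le\chi|\bar u|$.

For a linked pair, put $w=\bar u'u-\bar uu'$, which has mean zero. Consider the test with $i$ nearest to $Q\bar u'$ and $i'$ nearest to $-Q\bar u$. Then $\|z-Qw\|\le2B$. It follows that $|\bar z|\le2B$, so $\|z\|\le2\chi B$ and $\|w\|\le2(1+\chi)\varepsilon^2$. For nonzero linked filters, this reads
$$\|u/\bar u-u'/\bar u'\|=O(\varepsilon^2)/|\bar u\bar u'|.\tag{8}$$

Color $v$ red if $|\bar x_{T,v}|\ge1/4$ for some $T$, and blue otherwise. Each triple has a red vertex, because $\sum_{v\in T}\bar x_{T,v}=1+O(\varepsilon)$. The coloring is not proper, so some triple $T'$ is entirely red.

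We claim that $\|u_P-\bar u_P\|=O(\varepsilon)$ for each marked $P$. This is clear if $|\bar u_P|\le\varepsilon$. Otherwise, (7) gives a vertex $v\in T'$ with $|\bar y^P_{T',v}|\ge\varepsilon/4$. Since $v$ is red, some $T$ has $|\bar x_{T,v}|\ge1/4$. Applying (8) along the chain $u_0,\ x_{T,v},\ y^P_{T',v},\ u_P$ gives
$$\|u_P/\bar u_P-1\|=O(\varepsilon)+O(\varepsilon)/|\bar u_P|,$$
and the claim follows.

Finally, discard the added terms and the target's noise term, and lower each marked $\tau_P$ to $D_P$. Replacing $u_P$ by $\bar u_P$ and $u_K$ by zero changes the remainder by $O(\varepsilon)$. The risk is therefore at least $F_{\rm const}-O(\varepsilon)$. ∎

### S4 Proof of Theorem 2

**Comparison of constants.** We have $\{(1-\gamma)\bar t\}^{1/2}[q_\kappa]\le c_\gamma(\kappa)\le\bar t^{1/2}[q_\kappa]$. Using the single term $q_s$ in (5), Cauchy–Schwarz and (6) give
$$\Theta_\gamma^{-1}\le(1+\bar t/s)\int\frac{s}{t+s}\,d\mu .$$
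Thus $\Theta_\gamma\ge\Lambda_0$.

For $u=\sum_jw_jq_{\kappa_j}$, the objective in (5) is at least $a+b$, where $a=\|1-u\|$ and $b^2=(1-\gamma)\bar t[u]^2$. Now $(a+b)^2=\inf_{x>0}(1+1/x)(a^2+xb^2)$. Applying (6) with $s=x(1-\gamma)\bar t$ shows that this is at least $1/\Lambda_\gamma$. Thus $\Theta_\gamma\le\Lambda_\gamma$.

**Part 1.** Replacing the function $1$ in (5) by $f$ defines a seminorm on $L^2(\mu)$. By Hahn–Banach, there is a linear functional $\ell$ with
$$\ell(1)=1,\qquad\ell(f)^2\le\Theta_\gamma\|f\|^2,\qquad\ell(q_\kappa)^2\le\Theta_\gamma c_\gamma(\kappa)^2 .$$
Given any filters $u_k$, use the weights $\ell(u_k)$ in (4). Write $\Omega=\sum_i\xi_i\xi_i^T$. The first term of (4) is
$$\sum_i\ell\Big(\sum_k\xi_{ik}d_k\Big)^2\le\Theta_\gamma\sum_{k,l}\Omega_{kl}\langle d_k,d_l\rangle .$$
Since $c_\gamma(\kappa)$ is nonincreasing in $\gamma$, the $k$th noise term of (4) is at most
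$$\Theta_\gamma\frac{\gamma_k\sigma_k^2W_k^2c_{\gamma_k}(\kappa_k)^2}{(1-\gamma_k)\bar t}\le\Theta_\gamma\tau_k(\kappa_k)[u_k]^2 .$$
Hence $R(0)\le\Theta_\gamma R(W,\lambda)$.

**Part 2.** For fixed $\kappa>0$, $c_\gamma(\kappa)\to0$ as $\gamma\uparrow1$. Since $\|1-q_\kappa\|\to0$ as $\kappa\to0$, it follows that $\Theta_\gamma\to\infty$ as $\gamma\uparrow 1$. It therefore suffices to treat $\gamma<1$. Write $c=c_\gamma$.

Choose $J$ terms in (5), with nonzero weights, such that
$$a=\Big\|1-\sum_jw_jq_{\kappa_j}\Big\|>0,\qquad b=\sum_j|w_j|c(\kappa_j)>0,\qquad(a+b)^{-2}>C .$$
Put $x=a/b$ and $\pi_j=|w_j|c(\kappa_j)/b$.

For a large integer $\nu$, form a template from a component $f$ of variance one and components $g_1,\dots,g_J$ of variance $\nu$:

- The target has coefficient $f$.
- The marked source $P_j$ has coefficient $g_j$ and $D_{P_j}=1/\nu$.
- Group $j$ has $M_j=\lceil\pi_j\nu^2\rceil$ unmarked sources, each with coefficient $f+g_j$, aspect ratio $\gamma$ and noise variance $\sigma^2$.

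With $M=\sum_jM_j$, choose $\sigma^2$ rational so that $\gamma\sigma^2/\{(1-\gamma)\bar tM\}\to x$ as $\nu\to\infty$. Then $(1+\nu)/\sigma^2\to0$. Let $U_j$ be the sum of the filters in group $j$, and let $U=\sum_jU_j$. Uniformly over the filters,
$$F=\|1-U\|^2+\nu\sum_j\|U_j+u_{P_j}\|^2+\frac1\nu\sum_j[u_{P_j}]^2+\{x+o(1)\}M\sum_kW_k^2c(\kappa_k)^2,$$
where $k$ runs over the unmarked sources.

Give each member of group $j$ the filter $w_jq_{\kappa_j}/M_j$, and put $u_{P_j}=-w_jq_{\kappa_j}$. This yields
$$F_{\rm free}\le a^2+xb^2+o(1)=a(a+b)+o(1).$$

Next take filters within $o(1)$ of $F_{\rm const}\le1$, and put $V_\nu=\sum_k|W_k|c(\kappa_k)$. By Cauchy–Schwarz, the last term of $F$ is at least $\{x+o(1)\}V_\nu^2$. Also, $U$ is bounded and lies within $O(\nu^{-1/2})$ of a constant. Along a subsequence realizing $\liminf F_{\rm const}$, we may assume that $V_\nu\to V$ and that $U$ tends in $L^2(\mu)$ to a constant $w$.

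We claim that $V\ge|w|$. For $\operatorname{Re}z>0$ we have $|q_\kappa(z)|\le\min(1,|z|/\kappa)$. Hence
$$|U(z)|\le V_\nu\,G(|z|),\qquad G(r)=\sup_{\kappa>0}\frac{\min(1,r/\kappa)}{c(\kappa)} .$$
The function $c$ is continuous, $c(0)=1$, and $(1+\kappa)c(\kappa)$ is bounded away from zero. So $G$ is finite and nondecreasing, and $G(r)\to1$ as $r\to0$.

By Montel's theorem, a further subsequence of the functions $U$ converges locally uniformly on the right half-plane. The limit equals $w$ on the support of $H$. This support has an accumulation point, so the limit is identically $w$. Thus $|w|\le VG(r)$ for all $r>0$, which proves the claim.

It follows that
$$\liminf F_{\rm const}\ge\min_w\{(1-w)^2+xw^2\}=\frac a{a+b}.$$
For a large fixed $\nu$, we have $F_{\rm const}>CF_{\rm free}$. Lemma 3 with small $\delta$ completes the proof.

**Part 3.** Use a template with one marked source that has the same coefficient as the target, of variance one, and $D=s$ rational. By (6), $F_{\rm free}=\int s/(t+s)\,d\mu$, while $F_{\rm const}=s/(s+\bar t)$. Choose $s$ so that their ratio exceeds $C$, and apply Lemma 3. ∎

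### S5 Proof of Theorem 3

**Part 1.** If $H$ is a point mass, each filter is an arbitrary real number, whatever the penalty. The penalty then enters (3) only through $\tau_k$, and Lemma 2 applies.

**Part 2: preliminaries.** All sources have $\Omega_{kk}=1$ and $\sigma_k^2=\alpha^{-2}$, so they share one function $\tau$. Put
$$\theta=\frac1{1+\kappa},\qquad\psi_\theta=(1+\kappa)q_\kappa=\frac{t}{\theta t+1-\theta},\qquad\varphi(\theta)=\|\psi_\theta\|^2+\tau(\kappa)[\psi_\theta]^2 .$$
Positive penalties correspond to an interval $0<\theta<\theta_1\le1$. By (3), $1/\varphi$ is real analytic on a neighborhood of $[0,\theta_1]$. It is positive on $[0,\theta_1]$, except that it vanishes at $\theta_1$ when $\gamma=1$.

Let $\mathcal C=\{W\psi_\theta:W\in\mathbb R,\ 0\le\theta\le\theta_1\}$; including the endpoints changes no infimum. Since $H$ is not a point mass, distinct $\psi_\theta$ are not proportional. We may thus define $\Phi(W\psi_\theta)=W^2\varphi(\theta)$, with $\Phi(0)=0$. This function is lower semicontinuous and satisfies $\Phi(u)\ge\|u\|^2$. With $u_K=0$, the risk is
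$$1+\sum_{k<K}\{\Phi(u_k)-2\rho_{kK}\langle1,u_k\rangle\}+2\sum_{k<l<K}\rho_{kl}\langle u_k,u_l\rangle.\tag{9}$$

We use three facts.

**(A)** *Any infinite set of the $\psi_\theta$ has dense span in $L^2(\mu)$.* If $h$ is orthogonal to them, analyticity gives $\int ht/(t+\kappa)\,d\mu=0$ for all large $\kappa$. Expanding in $1/\kappa$ shows that $ht$ is orthogonal to every polynomial, so $h=0$.

**(B)** *Let $E$ be lower semicontinuous on a fixed power of $\mathcal C$, with finite minimum and at least quadratic growth. Let $\Delta$ be the distance to its set of minimizers. Then, as $\eta\downarrow0$,*
$$\inf\{E-\eta(\Delta+\Delta^2)\}\ge\min E-o(\eta).$$
Indeed, closed bounded subsets of $\mathcal C$ are compact. So for each $\zeta>0$, the ratio $(E-\min E)/(\Delta+\Delta^2)$ is bounded away from zero on $\{\Delta\ge\zeta\}$.

**(C)** *For some $\varepsilon_0>0$, it is NP-hard to compute $\operatorname{cut}(G)/N$ to additive error $\varepsilon_0$,* where $\operatorname{cut}(G)$ is the size of a maximum cut in a 3-regular graph $G$ on $N$ vertices (Berman and Karpinski, 1999).

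**Step 1: pairs of sources with unique optimal filters.** For small $r>0$, define
$$P_r(u,u')=\Phi(u)+\Phi(u')-2r\langle u,u'\rangle-2\langle1,u+u'\rangle .$$
This equals $E^r(u)+E^r(u')+r\|u-u'\|^2$, where $E^r(u)=\Phi(u)-r\|u\|^2-2\langle1,u\rangle$. Minimizing $E^r(W\psi_\theta)$ over $W$ gives $-1/\{f_1(\theta)-rf_2(\theta)\}$, with
$$f_1=\varphi/\langle1,\psi_\theta\rangle^2,\qquad f_2=\|\psi_\theta\|^2/\langle1,\psi_\theta\rangle^2 .$$
Since $E^0(u)+1=\|1-u\|^2+\tau[u]^2$, Lemma 2 and (6) show that $f_1$ has a unique minimizer $\theta^*$, which is interior.

The derivative of $\frac12\log f_2$ in $\kappa$ is the mean of $-1/(t+\kappa)$ under the law proportional to $q_\kappa^2\mu$, minus its mean under the law proportional to $q_\kappa\mu$. Both $q_\kappa$ and $-1/(t+\kappa)$ increase strictly in $t$, so this difference is positive. Thus $f_2'(\theta^*)\ne0$.

As $r\to0$, the minimizers of $f_1-rf_2$ tend to $\theta^*$, and they solve $f_1'/f_2'=r$. The analytic function $f_1'/f_2'$ has a zero of odd order at $\theta^*$, so it is injective nearby. For small $r$ the minimizer is therefore unique, and it differs for different $r$.

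Consequently $P_r$ has a unique minimizer $(y_r,y_r)$, with $y_r\neq0$. By (A), the $y_r$ with $r$ rational and below any given bound have dense span.

**Step 2: a source with tied optima.** Let $E_h(v)=\Phi(v)-2\langle h,v\rangle$. Its minimum over multiples of $\psi_\theta$ is $-\langle h,\psi_\theta\rangle^2/\varphi(\theta)$. Define
$$M_\pm(s)=\max_\theta\ \pm\langle t-s,\psi_\theta\rangle/\sqrt{\varphi(\theta)} .$$
These functions are continuous, with $M_+>M_-$ at $s=t_-$ and $M_+<M_-$ at $s=t_+$. Choose $s$ where they agree, and put $h_0=t-s$. By (A), the common value is positive.

The function $\langle h_0,\psi_\theta\rangle$ thus changes sign. So $\langle h_0,\psi_\theta\rangle^2/\varphi(\theta)$ is analytic and nonconstant, and it has finitely many maximizers. The set $S$ of minimizers of $E_{h_0}$ is therefore finite, and it contains both a positive and a negative function.

Choose an edge of the polytope $\operatorname{conv}S$, with endpoints $v_0\pm w$. Choose $\ell\in L^2(\mu)$ such that $\langle\ell,v-v_0\rangle$ vanishes on this edge and is at most $-3\operatorname{diam}(S)^2$ at all points of $S$ off the edge.

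**Step 3: encoding a graph.** For a cubic graph $G$, put
$$B(v)=-2\sum_{i=1}^N\langle\ell,v_i-v_0\rangle+2\sum_{ij\in G}\langle v_i-v_0,v_j-v_0\rangle .$$
Consider $v\in S^N$. Moving a point $v_i$ off the chosen edge to $v_0+w$ lowers the first term by at least $6\operatorname{diam}(S)^2$, and raises the second by at most that amount. On the edge, $B$ is affine in each $v_i$. Its minimum is thus attained with every $v_i=v_0\pm w$, and
$$\min_{S^N}B=\|w\|^2\{3N-4\operatorname{cut}(G)\}.$$

For $0<\eta\le1/6$, define
$$\Psi_G(h)=\frac1N\min_{v\in\mathcal C^N}\Big\{\sum_iE_h(v_i)+2\eta\sum_{ij\in G}\langle v_i,v_j\rangle\Big\}.$$
For $h_\eta=h_0+\eta(\ell+3v_0)$, the expression in braces equals
$$\sum_iE_{h_0}(v_i)+\eta B(v)-\eta N\{2\langle\ell,v_0\rangle+3\|v_0\|^2\}.$$
Moving each $v_i$ to a nearest point of $S$, at distance $\Delta_i$, changes $B$ by $O(\sum_i(\Delta_i+\Delta_i^2))$. Applying (B) to each coordinate gives, uniformly in $G$,
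$$\Psi_G(h_\eta)=C_\eta-4\eta\|w\|^2\operatorname{cut}(G)/N+o(\eta),\tag{10}$$
where $C_\eta$ does not depend on $G$. Fix a rational $\eta\le\eta_0/12$ for which the error is at most $\varepsilon_1=\eta\|w\|^2\varepsilon_0$.

The expression in braces is at least $\sum_i(\|v_i\|^2/2-2\langle h,v_i\rangle)$, and it vanishes at $v=0$. Its minimizers therefore satisfy $N^{-1}\sum_i\|v_i\|^2\le16\|h\|^2$. This gives
$$|\Psi_G(h)-\Psi_G(h')|\le8\max(\|h\|,\|h'\|)\,\|h-h'\|.\tag{11}$$
By Step 1 and (11), there are rational $a_j$ and $r_j\le\eta_0/4$ such that $\tilde h=\sum_{j=1}^Ja_jy_{r_j}$ satisfies $|\Psi_G(\tilde h)-\Psi_G(h_\eta)|\le\varepsilon_1$ for all $G$.

**Step 4: the instance.** Take $J$ pairs of sources, one source for each vertex, and the target. For small rational $\xi,\zeta>0$, put $\omega=\zeta/\lceil\sqrt N\rceil$. The nonzero correlations between distinct studies are:

- $-r_j$ within pair $j$;
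- $\xi$ between each paired source and the target;
- $\eta$ between sources of adjacent vertices;
- $-\omega a_j$ between the first member of pair $j$ and each vertex source.

Then
$$\|\rho-I\|_{\rm op}\le\max_jr_j+\xi\sqrt{2J}+3\eta+\zeta\Big(\sum_ja_j^2\Big)^{1/2},$$
which is at most $\eta_0$ for small $\xi,\zeta$. In particular, $\rho$ is a correlation matrix.

Write the filters of pair $j$ as $\xi u_j,\xi u_j'$, and the vertex filters as $\xi\omega v_i$. The infimum of (9) is
$$R^\circ=1+\xi^2\min_{u,u'}\Big\{\sum_jP_{r_j}(u_j,u_j')+N\omega^2\,\Psi_G\Big(\sum_ja_ju_j\Big)\Big\}.$$
Here $\zeta^2/4\le N\omega^2\le\zeta^2$. By Step 1, (11) and (B),
$$R^\circ=C'+\xi^2N\omega^2\{\Psi_G(\tilde h)+o(1)\}\tag{12}$$
as $\zeta\to0$, uniformly in $G$, with $C'$ independent of $G$. Fix $\zeta$ so that the $o(1)$ term is at most $\varepsilon_1$ in absolute value. Put $\delta=\xi^2\zeta^2\varepsilon_1/16$.

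It remains to allow $u_K\ne0$. This adds $2\langle u_K,g\rangle+\|u_K\|^2+\tau_K[u_K]^2$ to (9), where $g=\sum_{k<K}\rho_{kK}u_k-1$. Cauchy–Schwarz for the form $\rho$ shows that $\|g\|^2$ is at most the value of (9). Since $\tau_K\ge\gamma_T/\alpha^2$,
$$(1-t_+\alpha^2/\gamma_T)R^\circ\le R^*\le R^\circ\le1$$
for large $\gamma_T$. Choose $\gamma_T$ so that $|R^*-R^\circ|\le\delta$.

By (10) and (12), an approximation of $R^*$ to within $\delta$ now determines $4\eta\|w\|^2\operatorname{cut}(G)/N$ to within $3.5\,\varepsilon_1$. It thus determines $\operatorname{cut}(G)/N$ to within $7\varepsilon_0/8$. The real constants in this calculation do not depend on $G$ and are needed only to fixed precision. Fact (C) completes the proof. ∎

### S6 Proof of Corollary 1

By Szegő's theorem, under $H$ the variable $1/t$ is distributed as $A-\sqrt{A^2-1}\cos\phi$, with $\phi$ uniform on $[0,2\pi]$. For prediction loss, $\bar t=1$ and
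$$\int\frac{s}{t+s}\,d\mu=\int\frac{dH}{1/s+1/t}=\frac{s}{\sqrt{s^2+2As+1}} .$$
Substituting $y=1/(s+c)$ gives
$$\Lambda_\gamma^2=\sup_{0<y<1/c}\{1+2(A-c)y-(2Ac-c^2-1)y^2\}.$$
The derivative is positive at $y=0$ and equals $2(1/c-A)$ at $y=1/c$. The supremum is therefore the value at the vertex when $Ac\ge1$, and at the right endpoint otherwise. ∎
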